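# TRAINING A 2-TOKEN ATTENTION IS COMPLETE FOR THE EXISTENTIAL THEORY OF THE REALS WITH SOFTPLUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work starts from the recent paper "Training a 2-token attention is NP-hard," which leaves the precise complexity of its training problem open. We determine that complexity. For every fixed key and value dimension, including dimension one, exact fitting of a single softmax head is complete for the existential theory of the reals with the softplus function $\log_2(1+2^x)$. Two tokens per sample, Boolean inputs, and Boolean targets suffice. In particular, the problem is $\exists\mathbb R$-hard. Fitting a scalar head within a fixed tolerance is complete for the existential theory of strict inequalities in the real exponential field. Both problems are Turing equivalent to Tarski's exponential function problem. Exact fitting is $\exists\mathbb R$-complete for softmax with full key dimension, and for hardmax with any fixed key dimension above one.

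## 1 INTRODUCTION

Blum and Rivest (1988) proved that training a network with three nodes is NP-complete. Anonymous (2027) recently proved NP-hardness for one attention head with scalar queries, keys, and values on sequences of two tokens. For softmax, their bounds are far apart: the upper bound is the existential theory of the real exponential field, and membership in NP is left open. For hardmax, they prove NP-completeness only at key dimension one.

We close both gaps. Write $d_{\rm K}$ for the key dimension, $n$ for the input dimension, and $\exists\mathbb R_{\rm sp}$ for the class defined by the existential theory of the reals with softplus. Under polynomial-time many-one reductions, exact fitting is complete for the following classes.

| | $d_{\rm K}=1$ | fixed $d_{\rm K}\ge2$ | $d_{\rm K}=n$ |
|---|---|---|---|
| softmax | $\exists\mathbb R_{\rm sp}$ (Theorem 1) | $\exists\mathbb R_{\rm sp}$ (Theorem 1) | $\exists\mathbb R$ (Theorem 2) |
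| hardmax | NP (Anonymous, 2027) | $\exists\mathbb R$ (Theorem 3) | NP (their argument; Section 4.2) |

The difficulty does not depend on demanding equality. Deciding whether a scalar softmax head can keep every error below a fixed tolerance is complete for $\exists\mathbb R^{<}_{\exp}$, the class defined by strict exponential inequalities (Theorem 4). These classes satisfy

$$\mathrm{NP}\subseteq\exists\mathbb R\subseteq\exists\mathbb R^{<}_{\exp}\subseteq\exists\mathbb R_{\rm sp}\subseteq\exists\mathbb R_{\exp},\tag{1}$$

where the third inclusion is proved in Section 5.1. An algorithm for either scalar softmax problem, however slow, would decide the entire first-order theory of the real exponential field (Theorem 5).

Our main reduction stores a real number $z$ twice: as a score, and as the value $1+2^z$. Linearity of scores gives addition, linearity of values gives softplus, and the rank bound on the score matrix gives multiplication. The obstacle is that a token carrying an unknown value also carries an unknown score. We force that score to vanish by pairing the token with one of opposite value.

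### 1.1 RELATED WORK

The closest work is Anonymous (2027). We use their model and two of their ideas. First, a sample with target 1 and a first token of value zero ties the second value to the softmax odds. Second, sums of tokens multiply these odds. Their reduction makes no use of the rank of the score matrix. Theorem 2 shows that such a reduction cannot go beyond $\exists\mathbb R$.

As described in that paper, Schachter (2026) reduces the existential theory of the reals with $2^x$ to transformer training. That reduction uses three tokens, a growing number of heads, fixed value maps, and partial supervision. Ours uses two tokens and one head, trains every weight, and supervises every output.

For feedforward networks, $\exists\mathbb R$-completeness was proved by Abrahamsen et al. (2021) and Bertschinger et al. (2023). Hankala et al. (2024) study the classes obtained by adjoining functions to $\exists\mathbb R$, together with their strict versions. They prove completeness of training when the architecture is part of the input. Exponential arithmetic also arises in verification, where the weights are given: see Isac et al. (2023) and, for two-position attention heads, Feng (2026, Section 16).

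Encoding products by rank constraints is a standard idea (Buss et al., 1999). Our hardmax reduction follows the tradition of von Staudt's geometric arithmetic.

### 1.2 SOFTPLUS VERSUS EXPONENTIAL

In a single head, scores occur only in exponents, and values never do. The base of the exponential can also be absorbed into the query weights. There is therefore no evident way to enforce $y=e^x$ between two scores, and we do not claim that $\exists\mathbb R_{\rm sp}=\exists\mathbb R_{\exp}$. We recover the inequalities $y<e^x$ and $y>e^x$ from secant slopes of softplus, which suffices for Theorems 4 and 5.

Macintyre and Wilkie (1996) solved Tarski's problem assuming Schanuel's conjecture. Feng (2026) discusses an unrefereed proposed proof of that conjecture, which we do not use. If it is confirmed, the problems in Theorem 5 are decidable, and the polynomial-time classifications are unaffected.

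## 2 MODEL AND DECISION PROBLEMS

### 2.1 SINGLE-HEAD ATTENTION LAYER

The parameters $\Theta$ are real matrices $W_{\rm Q},W_{\rm K}\in\mathbb R^{d_{\rm K}\times n}$ and $W_{\rm V}\in\mathbb R^{d_{\rm V}\times n}$. For tokens $a,b\in\mathbb R^n$, put

$$q(a)=W_{\rm Q}a,\qquad k(a)=W_{\rm K}a,\qquad v(a)=W_{\rm V}a,\qquad s(a,b)=q(a)^\top k(b).$$

On input $[x_1,\dots,x_p]$, the $j$th softmax output is

$$\frac{\sum_i v(x_i)\,e^{s(x_i,x_j)}}{\sum_i e^{s(x_i,x_j)}}.\tag{2}$$

The $j$th hardmax output is the average of $v(x_i)$ over the indices $i$ that maximize $s(x_i,x_j)$.

### 2.2 FITTING PROBLEMS

Each problem takes a finite dataset of inputs $X_t\in\mathbb Q^{n\times p_t}$ and targets $Y_t\in\mathbb Q^{d_{\rm V}\times p_t}$.

**Problem** (SOFTMAX-EXACT-FIT, HARDMAX-EXACT-FIT). *Decide whether some $\Theta$ makes every output equal to its target.*

**Problem** (SOFTMAX-TOLERANT-FIT). *Decide whether some $\Theta$ makes every softmax output coordinate differ from its target by less than 1.*

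Scaling the targets and $W_{\rm V}$ replaces 1 by any fixed positive rational tolerance.

We prove hardness for $d_{\rm V}=1$. Repeating the targets in every output row then gives hardness for any $d_{\rm V}$, because the attention weights are shared by all rows. We write $[a,b]\mapsto y$ for the sample with input $[a,b]$ and target $(y,y)$. For both kinds of attention, $[a,a]\mapsto y$ is fitted exactly if and only if $v(a)=y$.

### 2.3 COMPLEXITY CLASSES

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the truth of existential sentences over $(\mathbb R,+,-,\cdot,<,0,1)$. Adjoining $\exp$ gives the structure $\mathbb R_{\exp}$ and the class $\exists\mathbb R_{\exp}$. Adjoining

$$\operatorname{sp}(x)=\log_2(1+2^x)$$

instead gives $\exists\mathbb R_{\rm sp}$.

A *strict sentence* is an existential sentence over $\mathbb R_{\exp}$ built from strict inequalities using only $\wedge$ and $\vee$. Strict sentences define $\exists\mathbb R^<_{\exp}$ (Hankala et al., 2024).

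The second inclusion in (1) holds because strict polynomial inequalities already give $\exists\mathbb R$ (Schaefer & Štefankovič, 2017). For the last inclusion, introduce $c$ with $e^c=2$ and write $y=\operatorname{sp}(x)$ as $e^{cy}=1+e^{cx}$.

### 2.4 SOURCE PROBLEM: SOFTPLUS SYSTEMS

A *softplus system* has real variables $z_0,\dots,z_d$, the equations $z_0=0$ and $z_1=1$, and further equations of the forms

$$z_i+z_j=z_l\ \ (i\ne j),\qquad z_iz_j=z_l,\qquad \operatorname{sp}(z_i)=z_l .$$

**Lemma 1** (Normal form). *Solvability of softplus systems is $\exists\mathbb R_{\rm sp}$-complete. For systems with no softplus equations, it is $\exists\mathbb R$-complete.*

**Lemma 2** (Exponential sums). *Let $N_1,\dots,N_r$ be integers and $t_1,\dots,t_r$ affine forms with integer coefficients, all given in binary. In polynomial time one can construct addition and softplus equations that are solvable in their auxiliary variables exactly when $\sum_i N_i2^{t_i}=0$.*

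Appendix A proves both lemmas.

## 3 SOFTMAX EXACT-FIT IS $\exists\mathbb R_{\rm sp}$-COMPLETE

**Theorem 1** (Exact complexity of softmax fitting). *For every fixed $d_{\rm K},d_{\rm V}\ge1$, SOFTMAX-EXACT-FIT is $\exists\mathbb R_{\rm sp}$-complete. It remains so when every sample has two tokens, all input and target entries lie in $\{0,1\}$, and every token has at most four nonzero entries.*

### 3.1 THE REDUCTION

Take a softplus system and add the redundant equation $\operatorname{sp}(z_0)=z_1$. Put $J=\{0,\dots,d\}$ and $P=\{d+1,\dots,d+d_{\rm K}-1\}$. The set $P$ uses up the extra key dimensions, and is empty for a scalar head. Name the coordinate basis vectors

$$G,\qquad U_l,\bar U_l\ \ (l\in J),\qquad R_i,K_i\ \ (i\in J\cup P).$$

Set $S(a,b)=-s(a,b)/\ln2$. A *probe* is a triple $(R,j,l)$, where $R$ is a sum of at most two distinct vectors $R_i$. It is meant to enforce $S(R,K_j)=z_l$. We use these probes:

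| Probe | Included |
|---|---|
| $(0,1,0)$ | once |
| $(R_i,1,i)$ and $(R_1,i,i)$ | for each $i\in J$ |
| $(R_i+R_j,1,l)$ | for each equation $z_i+z_j=z_l$ |
| $(R_i,j,l)$ | for each equation $z_iz_j=z_l$ |
| $(R_i,i,1)$ and $(R_i,j,0)$ | for each $i\in P$ and $j\in (J\cup P)\setminus\{i\}$ |

The dataset has five groups. Unless restricted, $j$ ranges over $J\cup P$ and $l$ over $J$.

| Group | Samples | Target |
|---|---|---|
| 1 | $[a,a]$ for $a\in\{R_j,\ K_j,\ U_l+\bar U_l\}$ | 0 |
| 2 | $[K_j,\ K_j+U_l+R]$ for each probe $(R,j,l)$ | 1 |
| 3 | $[U_l,\ \bar U_l]$ and $[K_j+U_l,\ K_j+\bar U_l]$ | 0 |
| 4 | $[K_j,\ K_j+G]$ and $[K_j,\ K_j+G+U_l+\bar U_l]$ | 1 |
| 5 | $[U_l+\bar U_i,\ U_l+\bar U_i]$ for each equation $\operatorname{sp}(z_i)=z_l$ | 1 |

This dataset is computable in polynomial time and meets the restrictions in the theorem. By (2), the first output on $[a,b]$ is

$$\frac{\omega\,v(a)+v(b)}{\omega+1},\qquad \omega=2^{S(b-a,\,a)}.\tag{3}$$

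### 3.2 SOUNDNESS

Suppose that $\Theta$ fits the dataset exactly.

**Lemma 3** (Probe Lemma). *There are real numbers $z_l$ with $v(U_l)=1+2^{z_l}$ for all $l\in J$. They satisfy $S(R,K_j)=z_l$ for every probe $(R,j,l)$.*

*Proof.* Group 1 gives $v(R_j)=v(K_j)=0$ and $v(\bar U_l)=-v(U_l)$. By (3), Group 2 gives

$$v(U_l)=1+2^{S(U_l+R,\,K_j)}\tag{4}$$

for every probe. Each $l\in J$ occurs in a probe, so $v(U_l)>1$ and $z_l$ is well defined. It remains to prove $S(U_l,K_j)=0$.

In each sample of Group 3, the two values are opposite and nonzero. The target 0 therefore forces $\omega=1$, that is,

$$S(\bar U_l-U_l,\,U_l)=0,\qquad S(\bar U_l-U_l,\,K_j+U_l)=0.$$

Subtracting gives $S(\bar U_l-U_l,K_j)=0$.

Both samples in Group 4 have values $0$ and $v(G)$, so

$$1+2^{S(G,K_j)}=v(G)=1+2^{S(G+U_l+\bar U_l,\,K_j)}.$$

Thus $S(\bar U_l+U_l,K_j)=0$. The two conclusions together give $S(U_l,K_j)=0$. □

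**Lemma 4** (Arithmetic Lemma). *The numbers $z_l$ solve the softplus system.*

*Proof.* The probe $(0,1,0)$ gives $z_0=0$. A sample in Group 5 gives $2^{z_l}-2^{z_i}=1$, which says $z_l=\operatorname{sp}(z_i)$. In particular, $z_1=1$. An addition probe gives

$$z_l=S(R_i,K_1)+S(R_j,K_1)=z_i+z_j.$$

For multiplication, consider the matrix $(S(R_i,K_j))_{i,j\in J\cup P}$. It factors through $\mathbb R^{d_{\rm K}}$, so its rank is at most $d_{\rm K}$. The last family of probes gives it the block form

$$\begin{pmatrix}Z&*\\0&I_{d_{\rm K}-1}\end{pmatrix},$$

where $Z$ is indexed by $J\times J$. Hence $\operatorname{rank}Z\le1$. Since $Z_{11}=1$, $Z_{i1}=z_i$, and $Z_{1j}=z_j$, we obtain $Z_{ij}=z_iz_j$. A multiplication probe now gives $z_iz_j=z_l$. □

### 3.3 COMPLETENESS

**Lemma 5** (Completeness). *If the softplus system is solvable, the dataset has an exact fit.*

*Proof.* Let $z$ be a solution, and let $e_1,\dots,e_{d_{\rm K}}$ be the standard basis of $\mathbb R^{d_{\rm K}}$. Put $w_i=z_ie_1$ for $i\in J$ and $w_i=e_{i-d+1}$ for $i\in P$. Define the three maps as follows.

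| Vector | $v$ | $q$ | $k$ |
|---|---|---|---|
| $G$ | $2$ | 0 | 0 |
| $U_l$ | $1+2^{z_l}$ | 0 | 0 |
| $\bar U_l$ | $-1-2^{z_l}$ | 0 | 0 |
| $R_i$ | 0 | $-(\ln2)w_i$ | 0 |
| $K_i$ | 0 | 0 | $w_i$ |

The two tokens of each sample have the same key, so its two outputs agree. It suffices to check the first.

Groups 1 and 5 follow from the values. Since $S(R_i,K_j)=w_i^\top w_j$, every probe satisfies $S(R,K_j)=z_l$. Its sample in Group 2 therefore has $\omega=2^{z_l}$ and output 1. In Groups 3 and 4 all scores vanish, and the average values are 0 and 1, respectively. □

### 3.4 THE MATCHING UPPER BOUND

Take any dataset, with arbitrary sequence lengths. Use the entries of $W_{\rm Q}/\ln2$ and $W_{\rm K}$ as variables. Write each entry of $W_{\rm V}$ as $2^y-2^{y'}$ with two new variables. Every real number has this form.

For a sample $[x_1,\dots,x_p]$ with target $Y$, introduce variables $\zeta_{ij}=s(x_i,x_j)/\ln2$. They are defined by polynomial equations with rational coefficients. The sample is fitted exactly when

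$$\sum_i\big(v(x_i)_r-Y_{rj}\big)\,2^{\zeta_{ij}}=0\qquad\text{for all }r,j.\tag{5}$$

After expanding the values and clearing denominators, (5) has the form in Lemma 2. The problem is thus in $\exists\mathbb R_{\rm sp}$, and Theorem 1 is proved. □

**Causal attention.** Soundness used only first outputs. Reversing each sample therefore gives the same hardness for a causal head supervised only at its last position.

### 3.5 THE $d_{\rm K}=n$ CASE

**Theorem 2** (Full key dimension). *With $d_{\rm K}=n$ and any fixed $d_{\rm V}\ge1$, SOFTMAX-EXACT-FIT is $\exists\mathbb R$-complete. Hardness holds under the data restrictions of Theorem 1.*

*Proof.* The matrix $M=W_{\rm Q}^\top W_{\rm K}$ is now arbitrary. Let $D$ be a common denominator of the input entries. The numbers $\mu_{ij}=\exp(M_{ij}/D^2)$ range independently over the positive reals, and

$$e^{s(a,b)}=\prod_{i,j}\mu_{ij}^{(Da_i)(Db_j)}.$$

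The exponents are integers. Repeated squaring and inversion express these products by polynomially many polynomial equations. Substituting them into (5) proves membership in $\exists\mathbb R$.

For hardness, take a system with no softplus equations. Substitute $z_i=2^{y_i}-2^{y_i'}$ in every equation and expand. Lemma 2 produces an equisatisfiable softplus system with no multiplication equations. Apply Section 3.1 to it with $P=\varnothing$. Soundness needed the rank bound only for multiplication, and the parameters of Lemma 5 can be padded with zero rows. □

## 4 HARDMAX EXACT-FIT IS $\exists\mathbb R$-COMPLETE AT $d_{\rm K}\ge2$

**Theorem 3** (Exact complexity of hardmax fitting). *For every fixed $d_{\rm K}\ge2$ and $d_{\rm V}\ge1$, HARDMAX-EXACT-FIT is $\exists\mathbb R$-complete. Hardness holds with two tokens per sample and Boolean inputs and targets.*

### 4.1 HARDNESS

Take a system with no softplus equations. Add $z_0+z_1=z_1$, which implies $z_0=0$. With $i\in J$ and $1\le a\le d_{\rm K}-2$, use three kinds of basis vectors:

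- value vectors $G,G'$;
- query vectors $A_i,B_i,R_a$;
- key vectors $C_i,C_{\rm A},C_{\rm B},K_a$.

Samples with a repeated token set $v(G)=v(G')=1$ and give all other basis vectors value zero.

For a key vector $C$ and a sum $R$ of distinct query vectors, consider the input

$$[C,\ C+G+G'+R].$$

Its first output is 0, 1, or 2 according as $s(G+G'+R,C)$ is negative, zero, or positive. For every $C$, include this input with $R=0$ and target 1. This forces $s(G+G',C)=0$. For other $R$, target 0 then enforces $s(R,C)<0$, and target 1 enforces $s(R,C)=0$. We enforce the following conditions.

| $C$ | $s(R,C)<0$ for | $s(R,C)=0$ for |
|---|---|---|
| $K_a$ | $R_a$ | all $A_i$, all $B_i$, and all $R_b$ with $b\ne a$ |
| $C_{\rm A}$ | $B_1$ | all $A_i$ |
| $C_{\rm B}$ | $A_1$ | all $B_i$ |
| $C_j$ | $A_1$ | $A_j+B_1$, and $A_l+B_i$ for each equation $z_iz_j=z_l$ |
| $C_1$, in addition | | all $A_i+B_i$, and $A_i+A_j+B_l$ for each equation $z_i+z_j=z_l$ |

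**Soundness.** By the first row, the $d_{\rm K}-2$ vectors $k(K_a)$ are linearly independent. Their orthogonal complement is a plane containing every $q(A_i)$ and $q(B_i)$.

By the next two rows, $\alpha=q(A_1)$ and $\beta=q(B_1)$ form a basis of this plane. These rows also give $q(A_i)=z_i\alpha$ and $q(B_i)=z_i'\beta$ for some real numbers $z_i,z_i'$, with $z_1=z_1'=1$.

The vector $k(C_j)$ is orthogonal to $z_j\alpha+\beta$ but not to $\alpha$. It is therefore orthogonal to $x\alpha+y\beta$ exactly when $x=z_jy$. The last row now gives $z_i'=z_i$ and the addition equations. The fourth row gives the multiplication equations.

**Completeness.** Given a solution $z$, use the prescribed values and set

$$q(A_i)=z_ie_1,\qquad q(B_i)=z_ie_2,\qquad q(R_a)=e_{a+2},$$

$$k(C_{\rm A})=-e_2,\qquad k(C_{\rm B})=-e_1,\qquad k(C_j)=-e_1+z_je_2,\qquad k(K_a)=-e_{a+2}.$$

Let $q$ and $k$ vanish on the remaining basis vectors. Every condition in the table holds by substitution. The two tokens in each sample have the same key, so both outputs match the target.

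### 4.2 UPPER BOUNDS

For each output column $j$ of each sample, introduce variables $m_j$ and $h_{ij}$, and require for every $i$ that

$$\big(s(x_i,x_j)=m_j\wedge h_{ij}=1\big)\ \vee\ \big(s(x_i,x_j)<m_j\wedge h_{ij}=0\big).$$

Require also $\sum_ih_{ij}>0$ and $\sum_ih_{ij}(v(x_i)-Y_{\bullet j})=0$. This existential formula expresses exact fitting and proves Theorem 3. □

When $d_{\rm K}=n$, guessing the $h_{ij}$ leaves linear constraints on $M$, $W_{\rm V}$, and the $m_j$, so the problem is in NP. The NP-hardness proof of Anonymous (2027) applies unchanged.

## 5 APPROXIMATE FITTING IS $\exists\mathbb R^<_{\exp}$-COMPLETE

**Theorem 4** (Fitting within a tolerance). *For $d_{\rm K}=1$ and every fixed $d_{\rm V}\ge1$, SOFTMAX-TOLERANT-FIT is $\exists\mathbb R^<_{\exp}$-complete. Hardness holds with two tokens per sample, all targets equal to 1, and integer input entries bounded by an absolute constant.*

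For membership, absorb the input denominators into the parameters. Then multiply each error bound by its positive softmax denominator and clear the target denominators. The result is a strict sentence of polynomial size.

For hardness, note that targets all equal to 1 can be met within the tolerance exactly when all outputs can be made positive. Indeed, scaling down $W_{\rm V}$ moves positive outputs into $(0,2)$. We reduce strict sentences to this positivity question.

### 5.1 SOURCE PROBLEM: STRICT SYSTEMS

A *strict system* with base $\beta>1$ is a conjunction of constraints

$$\text{(a) }\ \ell>0,\qquad \text{(b) }\ \ell_1\ell_2\lessgtr\ell_3,\qquad \text{(c) }\ \beta^{\ell_1}+\beta^{\ell_2}\lessgtr\beta^{\ell_3}.$$

Here $\lessgtr$ is either $<$ or $>$, and each $\ell$ is an affine form with integer coefficients. Every form occurring in (b) or (c) must also be constrained to be positive by (a).

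**Lemma 6** (Base-independent normal form). *From a strict sentence $\phi$, one can compute in polynomial time a strict system that, for every base $\beta>1$, is solvable if and only if $\phi$ is true. Its affine forms have boundedly many terms and bounded coefficients.*

The proof is in Appendix B. For $\beta=2$, constraint (c) reads $\ell_1+\operatorname{sp}(\ell_2-\ell_1)\lessgtr\ell_3$. This gives the third inclusion in (1).

### 5.2 CONDITIONS ENFORCED BY POSITIVE OUTPUTS

Split the basis vectors into two sets, spanning subspaces $\Gamma$ and $\Delta$. A *condition list* consists of conditions of the forms $v(u)>0$, $q(\delta)>0$, $k(c)>0$, and

$$v(\delta+c)\,e^{2q(\delta)k(c)}>v(\delta-c).\tag{6}$$

Here $u\in\Gamma\oplus\Delta$, $\delta\in\Delta$, and $c\in\Gamma$ are integer vectors, and $v,q,k$ are unknown linear forms. Replacing $c$ by $-c$ gives the reverse of (6).

**Lemma 7** (Positivity Lemma). *From a condition list, one can compute in polynomial time two-token inputs whose outputs can all be made positive if and only if the list is satisfiable.*

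*Proof.* Write $\langle c,\delta\rangle$ for the input $[c-\delta,\ c+\delta]$. Its two outputs are

$$v(c)+v(\delta)\tanh\big(q(\delta)\,k(c\mp\delta)\big).$$

This expression is monotone in the key, and $k(c)$ lies between the two keys. If both outputs are positive, then

$$v(c)+v(\delta)\tanh\big(q(\delta)k(c)\big)>0,\tag{7}$$

which is equivalent to (6). When $k(\delta)=0$, the converse also holds. In particular, positive outputs on $\langle c,\delta\rangle$ give

$$v(c)<0<v(\delta)\ \Longrightarrow\ q(\delta)k(c)>0.\tag{8}$$

*Construction.* Enforce each inequality $v(u)>0$, including those introduced below, by the input $[u,u]$. For each condition (6), include $\langle c,\delta\rangle$.

Add new basis vectors $C_\pm\in\Gamma$ and $D_\pm\in\Delta$. Enforce $v(C_+)<v(C_-)<0$ and $v(D_\pm)>0$, and include

$$[C_+,\,-C_-],\qquad\langle C_+,D_+\rangle,\qquad\langle C_-,D_-\rangle.$$

For each condition $q(\delta)>0$, add a basis vector $f\in\Delta$. Enforce $v(f)>0$ and $v(\delta+f)>0$, and include $\langle C_+,\delta+f\rangle$ and $\langle C_-,f\rangle$.

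For each condition $k(c)>0$, add a basis vector $g\in\Gamma$. Enforce $v(g)<0$ and $v(c+g)<0$, and include $\langle c+g,D_+\rangle$ and $\langle g,D_-\rangle$.

*Soundness.* The values in $[C_+,-C_-]$ have a negative average, and the second is the larger. Both columns must therefore put weight above $1/2$ on the second token. Hence $k(C_+)$ and $-k(C_-)$ are nonzero and both have the sign of $q(-C_--C_+)$.

Negating both $q$ and $k$ changes no output, so we may assume $k(C_+)>0>k(C_-)$. By (8), $q(D_+)>0>q(D_-)$. Applying (8) again gives $q(f)<0<q(\delta+f)$ and $k(g)<0<k(c+g)$. Thus $q(\delta)>0$ and $k(c)>0$ for the corresponding conditions.

*Completeness.* Take forms satisfying the list. The list does not involve $k$ on $\Delta$, so set $k=0$ there. Put $q(f)=-q(\delta)/2$ and $k(g)=-k(c)/2$. Choose $v(f)$ and $-v(g)$ large enough for their value inequalities. Finally, put

$$k(C_\pm)=q(D_\pm)=\pm1,\quad v(D_\pm)=L,\quad v(C_+)=-\tfrac2L,\quad v(C_-)=-\tfrac1L,\quad q(C_+)=-1,\quad q(C_-)=0.$$

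Both outputs of $[C_+,-C_-]$ have the sign of $1-2/e$, which is positive. In every auxiliary instance of (7), the second summand is positive. As $L\to\infty$, either it tends to infinity, or it stays fixed while the first summand tends to zero. A sufficiently large $L$ makes every output positive. □

### 5.3 PROOF OF THEOREM 4

We translate the system of Lemma 6 into a condition list.

**Linear constraints.** Take basis vectors $D_0\in\Delta$ and $C_0\in\Gamma$, and require $v(D_0),q(D_0),k(C_0)>0$. Condition lists are invariant under positive scaling of $v$, and under $(q,k)\mapsto(tq,k/t)$ for $t>0$. We may therefore normalize a satisfying assignment so that $v(D_0)=q(D_0)=1$. Put $\beta=e^{2k(C_0)}>1$.

Give each variable of the system its own basis vector in $\Delta$, and read the variable as the query of that vector. With $D_0$ representing the constant 1, each affine form $\ell$ becomes a vector $\hat\ell\in\Delta$ with $q(\hat\ell)=\ell$. Constraint (a) is the condition $q(\hat\ell)>0$.

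**Comparing scores with values.** Suppose that $q(\delta')$ and $k(c')$ are already required to be positive. To express $e^{2q(\delta')k(c')}>v(u)$, take new basis vectors $\delta\in\Delta$ and $c\in\Gamma$. Require (6) and

$$0<q(\delta)<q(\delta'),\qquad 0<k(c)<k(c'),\qquad v(\delta+c)<v(D_0),\qquad v(\delta-c)>v(u).$$

These conditions imply

$$e^{2q(\delta')k(c')}>e^{2q(\delta)k(c)}>v(\delta+c)e^{2q(\delta)k(c)}>v(\delta-c)>v(u).$$

To express $e^{2q(\delta')k(c')}<v(u)$, require instead the reverse of (6) and

$$q(\delta)>q(\delta'),\qquad k(c)>k(c'),\qquad v(\delta+c)>v(D_0),\qquad v(\delta-c)<v(u).$$

This reverses the whole chain.

Conversely, the four numbers $q(\delta),k(c),v(\delta+c),v(\delta-c)$ can be chosen independently. If the desired inequality holds, choose them close to $q(\delta'),k(c'),1,v(u)$, on the required sides. All the conditions then hold by continuity.

We can now also express $q(\delta_1)k(c_1)<q(\delta_2)k(c_2)$ when the four factors are positive. To do so, place the value of a new basis vector between the two corresponding exponentials.

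**Constraints (b) and (c).** For $\ell_1\ell_2<\ell_3$, take a new basis vector $c\in\Gamma$ and require

$$k(c)>0,\qquad q(\hat\ell_2)k(C_0)<q(D_0)k(c),\qquad q(\hat\ell_1)k(c)<q(\hat\ell_3)k(C_0).$$

This says $\ell_2<k(c)/k(C_0)<\ell_3/\ell_1$, which is possible exactly when $\ell_1\ell_2<\ell_3$.

For $\beta^{\ell_1}+\beta^{\ell_2}<\beta^{\ell_3}$, note that $\beta^\ell=e^{2q(\hat\ell)k(C_0)}$. Take new basis vectors $u_1,u_2$ and require

$$\beta^{\ell_1}<v(u_1),\qquad\beta^{\ell_2}<v(u_2),\qquad v(u_1+u_2)<\beta^{\ell_3}.$$

For constraints with $>$, reverse these comparisons, keeping $k(c)>0$.

A satisfying assignment of the list solves the system for some $\beta>1$, so $\phi$ is true. If $\phi$ is true, a solution for $\beta=e^2$ extends to a satisfying assignment with $k(C_0)=1$. Lemma 7 completes the reduction. Each token is a combination of boundedly many basis vectors with bounded integer coefficients. □

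## 6 SOFTMAX FITTING IS EQUIVALENT TO TARSKI'S PROBLEM

Tarski's exponential function problem asks whether $\operatorname{Th}(\mathbb R_{\exp})$, the set of all true first-order sentences of $\mathbb R_{\exp}$, is decidable.

**Theorem 5** (Turing equivalence). *The problems in Theorems 1 and 4, with or without the stated restrictions on the data, are Turing equivalent to $\operatorname{Th}(\mathbb R_{\exp})$.*

Write $\mathcal E_\nu=\mathbb Q[x_1,\dots,x_\nu,e^{x_1},\dots,e^{x_\nu}]$. We use two published results, both unconditional.

- **(W)** If $g\in\mathcal E_\nu$ has a real zero, then there are a real zero $\alpha$ of $g$ and a tuple $f\in(\mathcal E_\nu)^\nu$ with $f(\alpha)=0$ and invertible Jacobian $Df(\alpha)$ (Wilkie, 1996, Theorem 5.1).
- **(MW)** There is a recursive set of true sentences that, together with the true existential sentences, axiomatizes $\operatorname{Th}(\mathbb R_{\exp})$ (Macintyre & Wilkie, 1996).

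Certifying a nonsingular zero by Newton-type estimates is also an idea of Macintyre and Wilkie. We check such a certificate by asking whether a dataset cannot be fitted.

*Proof of Theorem 5.* Both fitting problems lie in $\exists\mathbb R_{\exp}$, which gives one direction. Conversely, by (1) and Theorems 1 and 4, an oracle for either problem decides strict sentences.

Let $B(c,r)$ denote the open ball in the maximum norm. A *certificate* for $g\in\mathcal E_\nu$ consists of $h\in(\mathcal E_\nu)^\nu$, a point $c\in\mathbb Q^\nu$, and positive rationals $r,L$ such that:

1. $\|h\|_\infty\le r/2$ on $B(c,r/8)$;
2. every entry of $I-Dh$ has absolute value at most $1/(2\nu)$ on $B(c,2r)$;
3. $g^2\le L\sum_ih_i^2$ on $B(c,2r)$.

After clearing denominators, the assertion that one of these conditions fails is a strict sentence. The oracle therefore recognizes certificates. We claim that $g$ has a real zero exactly when it has a certificate.

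Given a certificate, the map $x\mapsto x-h(x)$ is $\frac12$-Lipschitz on $B(c,2r)$ and moves $c$ by at most $r/2$. It is thus a contraction of the closed ball of radius $r$ about $c$ into itself. Its fixed point is a zero of $h$, and hence of $g$ by condition 3.

Conversely, take $\alpha$ and $f$ from (W). Put $h=Af$, where $A$ is a rational matrix sufficiently close to $Df(\alpha)^{-1}$. For a small rational $r$, the bound in condition 2 holds on $B(\alpha,3r)$. On this ball,

$$\tfrac12\|x-\alpha\|_\infty\le\|h(x)\|_\infty\le\tfrac32\|x-\alpha\|_\infty .$$

Choose a rational point $c\in B(\alpha,r/8)$. The upper bound gives condition 1. Since $g$ vanishes at $\alpha$ and is Lipschitz on the ball, the lower bound gives condition 3 for large $L$. This proves the claim.

Every existential sentence can be effectively rewritten as $\exists x\,g(x)=0$ with $g\in\mathcal E_\nu$: convert it to equations as in Appendix A and sum their squares. Searching for certificates therefore enumerates the true existential sentences relative to the oracle. By (MW), we can then enumerate all true sentences. To decide a sentence, wait until it or its negation appears. □

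## 7 CONCLUDING REMARKS

Two tokens and one scalar head already realize the full complexity of exact single-head softmax fitting. Longer sequences and larger fixed dimensions give the same class, while one-token fitting is linear algebra (Anonymous, 2027, Proposition 1).

**Membership in NP.** Scalar two-token exact fitting is in NP if and only if $\mathrm{NP}=\exists\mathbb R_{\rm sp}$. Membership would imply $\mathrm{NP}=\exists\mathbb R$, and would give short certificates for all solvable systems of strict exponential inequalities.

**Remaining questions.** We do not know whether any inclusion in (1) is proper. Theorem 4 concerns a sharp error threshold at $d_{\rm K}=1$. It does not enlarge the promise gaps of Anonymous (2027), and we have not extended it to larger key dimensions.

## A SOFTPLUS SYSTEMS

*Proof of Lemma 1.* Membership is immediate. For hardness we use the standard conversion to equations (Schaefer & Štefankovič, 2017; Hankala et al., 2024). Push negations to the atoms and remove them by trichotomy. Give each subformula a variable $w$, constrained by:

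- $w=t-u$ for an atom $t=u$;
- $w=(u-t)y^2-1$, with $y$ new, for an atom $t<u$;
- $w=w_1w_2$ for a disjunction;
- $w=w_1^2+w_2^2$ for a conjunction.

If $w=0$, its subformula is true. Conversely, the auxiliary variables can be chosen so that $w=0$ for every true subformula. Require $w=0$ at the root.

Now name every subterm by a variable. Subtractions become rearranged additions, and equalities become additions of $z_0$. If an addition repeats a summand $z_i$, replace one occurrence by a new variable $z'$ with $z'+z_0=z_i$. The conversion takes polynomial time and introduces no new occurrence of softplus. □

*Proof of Lemma 2.* Expand each $|N_i|$ in binary and absorb the powers of two into the exponents. Move negative terms to the right, and add $2^0$ to both sides. Each side is now a nonempty sum of polynomially many terms $2^t$.

Addition equations compute each affine exponent $t$ by repeated doubling. The identity

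$$\log_2(2^x+2^y)=x+\operatorname{sp}(y-x)$$

then computes the logarithm of each side, one term at a time. Equate the two results. □

## B PROOF OF THE BASE-INDEPENDENT NORMAL FORM

We prove Lemma 6, postponing the positivity requirement on forms to the last step. Call a relation *expressible* if it is defined by existentially quantifying a fixed conjunction of constraints (a)–(c), the same for every $\beta>1$.

### B.1 RECOVERING THE EXPONENTIAL

Put $\lambda(x)=\log_\beta(1+\beta^x)$. The relations $\lambda(x)\lessgtr y$ are constraints of type (c). The function $\lambda$ is convex, with derivative $\sigma(x)=\beta^x/(1+\beta^x)$. Hence

$$\sigma(x)<p\iff\exists h>0:\ \lambda(x+h)-\lambda(x)<ph,$$

$$\sigma(x)>p\iff\exists h>0:\ \lambda(x)-\lambda(x-h)>ph.$$

Both right sides are expressible by bounding each occurrence of $\lambda$ with a new variable. For example, the first becomes $h>0$, $\lambda(x+h)<y_1$, $y_2<\lambda(x)$, and $y_1-y_2<ph$.

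Since $\beta^x=\sigma(x)/(1-\sigma(x))$, we can next express

$$\beta^x<y\iff\exists p:\ \sigma(x)<p<1,\ \ p<y(1-p),$$

$$\beta^x>y\iff\exists p:\ 0<p<\sigma(x),\ \ p>y(1-p).$$

The function $\beta^x$ is convex, with derivative $\ln\beta$ at zero. The same device therefore expresses

$$\ln\beta<c\iff\exists h>0:\ \beta^h-1<ch,\qquad\quad \ln\beta>c\iff\exists h>0:\ 1-\beta^{-h}>ch.$$

Finally,

$$e^x<y\iff\exists w,c,c':\quad c<\ln\beta<c',\quad x<wc,\quad x<wc',\quad\beta^w<y.$$

Indeed, $w\ln\beta$ lies between $wc$ and $wc'$, so the right side gives $e^x<\beta^w<y$. Conversely, take $w$ slightly above $x/\ln\beta$, and then take $c,c'$ close to $\ln\beta$. Reversing the last three inequalities expresses $e^x>y$.

### B.2 TERMS AND CONNECTIVES

Give each subterm $t$ of $\phi$ two variables $t^-,t^+$. For a variable or constant, require $t^-<t<t^+$. For a compound term, require each of the following quantities to exceed $t^-$ and to be less than $t^+$:

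- for $t=a+b$, $a-b$, or $ab$, the four results of that operation on $a^\pm$ and $b^\pm$;
- for $t=e^a$, the two numbers $e^{a^\pm}$.

These requirements are expressible by Section B.1. By induction, every solution has $t^-<t<t^+$. By continuity, for any values of the original variables, all these intervals can be made arbitrarily short. (This step also eliminates subtraction, so allowing it in terms does not change $\exists\mathbb R^<_{\exp}$.)

Give each subformula a variable $m$, constrained by:

- $m<u^--t^+$ for an atom $t<u$;
- $m<m_1$ and $m<m_2$ for a conjunction;
- $m<y_1+y_2$ for a disjunction, with new variables satisfying $c_i>0$ and $y_i<c_im_i$ for $i=1,2$.

Require $m>0$ at the root. By induction, $m>0$ implies that the corresponding subformula is true.

Conversely, fix a satisfying assignment and sufficiently short intervals. Working upward, we can choose $m>0$ at every true subformula. At a disjunction, this is done by taking $c_i$ large for a true child. At a false subformula, take $m$ sufficiently negative. Thus the system is solvable exactly when $\phi$ is true.

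### B.3 POSITIVE FORMS

In a constraint of type (c), add one new variable $t$ to all three forms. The constraint is unchanged, and the forms are positive for large $t$.

For type (b), use the identity

$$\ell_1\ell_2=(\ell_1+t)(\ell_2+t)-t(\ell_1+\ell_2+t).$$

With new variables $t,y,y'$, replace $\ell_1\ell_2<\ell_3$ by

$$(\ell_1+t)(\ell_2+t)<y,\qquad t(\ell_1+\ell_2+t)>y',\qquad y-y'<\ell_3.$$

For $\ell_1\ell_2>\ell_3$, reverse all three inequalities. The new constraints imply the old one. If the old one holds, take $t$ large and take $y,y'$ close to the two products. All forms in the two product constraints are then positive, so the positivity constraints can be added without affecting solvability.

Each subterm and subformula contributes boundedly many constraints, drawn from a fixed finite set of patterns. This proves Lemma 6. □
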